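# MINIMAX FORECASTING BY THE CONDITIONAL MODE FOR FUNCTIONAL DEPENDENT DATA: THE EXACT GAIN FROM HIGHER-ORDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

We determine the optimal rate of forecasting by the conditional mode when the dependence on a functional covariate has smoothness $s>1$ in the Fréchet sense. The covariate has a centred Gaussian law with eigenvalues of order $j^{-\nu}$, $\nu>1$, and the observations are $\alpha$-mixing at an arbitrary polynomial rate. If the conditional density has a quadratic peak and its first two derivatives in the response are $s$-Hölder in the covariate, the minimax root mean squared error at the next curve is of exact order $(\log n)^{-(s\nu+1)/2}$. One estimator attains this rate without using $s$ or $\nu$. Under an eigenvalue spacing condition it does not need the covariance operator either. We also obtain the exact order for $s$-Hölder regression with a response of any finite or infinite dimension.

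**Key words** : Functional data analysis; conditional mode; minimax rate; Hölder smoothness; strong mixing; Gaussian random field.

**2010 Mathematics Subject Classification** : 62G05, 62G08, 62G20, 60G15.

## 1. Introduction and Motivations

Kernel methods for functional covariates are usually analysed under a Hölder condition of order at most one (see Ferraty and Vieu [13]). Local linear methods were introduced in order to profit from more smoothness. We refer to Barrientos-Marin *et al*. [5] and Berlinet *et al*. [6] for the regression operator, and to Demongeot *et al*. [11] for the conditional density and its mode. With the forecasting of functional time series in view, Bouanani *et al*. [8] studied the local linear conditional mode for strongly mixing data, at a fixed curve. This line of work raises a basic question: how much does smoothness beyond the Lipschitz condition improve a forecast? In finite dimension, the corresponding question for regression is answered by the optimal rates of Stone [21].

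For functional covariates, Mas [20] and Chagny and Roche [9] obtained logarithmic lower bounds from small ball probabilities. Jirak *et al*. [16] reached polynomial rates with local polynomials, for infinitely differentiable regression functions and rapidly decreasing eigenvalues. The integrated error has mainly been studied in operator learning. Kovachki *et al*. [18] proved polylogarithmic lower bounds for $C^k$ functionals of a Gaussian input. Adcock *et al*. [1, 2] used weighted Hermite expansions for Lipschitz and Gaussian Sobolev operators, and Liu [19] obtained sharp rates for Lipschitz operators under product measures. For eigenvalues $j^{-\nu}$, Adcock *et al*. [3] placed the minimax error between quantities of order $\exp(-C\sqrt{\log n})$ and $(\log n/\log\log n)^{-(\nu-1)/2}$. Their bounds for Hölder classes of higher order show no gain from the additional smoothness. To our knowledge, the rate is not known for any $s>1$, not even for the second-order smoothness that motivates local linear fitting.

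We find this rate for every $s>1$, when the covariate is centred Gaussian with eigenvalues of order $j^{-\nu}$ and the data are polynomially mixing. For the conditional mode, under the smoothness and peak conditions of Section 3, and for scalar regression, it is

$$r_n=(\log n)^{-(s\nu+1)/2}.$$

For a response of dimension $q$, the regression rate is $(\log n)^{-s\nu/2}\min(1,q/\log n)^{1/2}$. For Brownian curves and $s=2$, a scalar forecast thus has error $(\log n)^{-5/2}$, whereas at a fixed curve the minimax error is at least of order $(\log n)^{-1}$.

The main difficulty is the lower bound. In high dimension, smooth bumps supported by disjoint balls carry too little mass. We use a Gaussian random field instead. Its derivatives at a given point are random tensors of small operator norm, as in the Kahane–Salem–Zygmund inequality [17]. We remove the rare regions where this fails by a smooth cutoff whose derivative bounds do not depend on the dimension. The cutoff adapts the hierarchical decomposition of sparse random sets used by Gács [14] and Durand *et al*. [12]. The upper bound uses weighted Hermite expansions, as in [1, 2], with weights that are optimal for all $s$ and $\nu$ at once.

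The estimator is constructed in Section 2. Section 3 contains the assumptions and the results, and reduces their proofs to five lemmas, which are proved in the appendix (Section 4).

## 2. Estimator Construction

Let $\mathfrak F$ be a separable real Hilbert space. All Hilbert norms are written $|\cdot|$. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary process in $\mathfrak F\times\mathbb R$. Denote by $f^x$ the conditional density of $Y_1$ given $X_1=x$, and by $\theta(x)$ its mode on $S=[-1,1]$. From $(X_i,Y_i)_{1\le i\le n}$ we wish to estimate $\theta(X_{n+1})$.

The law $\mu$ of $X_1$ is centred Gaussian. Its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenvectors $(e_j)$. Put $\xi_j(x)=\lambda_j^{-1/2}\langle x,e_j\rangle$. Let $H_m$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, so that $H_m'=\sqrt m\,H_{m-1}$. For a multi-index $\gamma$, set $H_\gamma(x)=\prod_jH_{\gamma_j}(\xi_j(x))$.

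Fix $\varepsilon>0$, and define

$$L=\varepsilon\log n,\qquad J=\lfloor e^{\sqrt L}\rfloor,\qquad \psi(u)=u^2e^{-1/\sqrt u},\qquad w_j=\log\big(1+\psi(j/L)\big),$$

$$|\gamma|_w=\sum_{j\le J}\gamma_jw_j,\qquad \Gamma=\{\gamma\in\mathbb N^J:|\gamma|_w\le L\},\qquad \Phi(x)=(H_\gamma(x))_{\gamma\in\Gamma}.$$

Let $K$ be a $C^2$ probability density supported in $[-1,1]$. Put $b=e^{-L}$ and $K_b=b^{-1}K(\cdot/b)$. We estimate the conditional density by

$$\widehat f^x(y)=\frac1n\sum_{i=1}^n\langle\Phi(X_i),\Phi(x)\rangle\,K_b(y-Y_i),\tag{1}$$

and we let $\widehat\theta(x)$ be the smallest maximizer of $\widehat f^x$ on $S$. Similarly, for responses $Z_i$ in a separable Hilbert space $\mathfrak E$, we estimate $m(x)=\mathbb E[Z_1\mid X_1=x]$ by

$$\widehat m(x)=\frac1n\sum_{i=1}^n\langle\Phi(X_i),\Phi(x)\rangle\,Z_i.\tag{2}$$

The *empirical versions* of these estimators replace $(\lambda_j,e_j)$ by the eigenelements $(\widehat\lambda_j,\widehat e_j)$ of $\widehat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$. They are set to zero if $\widehat\lambda_J=0$. They do not depend on the signs chosen for the $\widehat e_j$.

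## 3. Main Results

### 3.1 *Assumptions and notations*

For $t>0$, write $t=k+\eta$ with $k\in\mathbb N$ and $0<\eta\le1$. For a $k$ times Fréchet differentiable map $F$ between Hilbert spaces, let

$$\|F\|_t=\max\left\{\max_{0\le l\le k}\sup_x\|D^lF(x)\|,\ \sup_{x\ne x'}\frac{\|D^kF(x)-D^kF(x')\|}{|x-x'|^\eta}\right\},$$

where multilinear maps carry their usual operator norm. We fix $s>1$ and positive constants $a,A,B,c_0$.

(H1) There are $\nu>1$ and $C_1,C_2>0$ such that $C_1j^{-\nu}\le\lambda_j\le C_2j^{-\nu}$ for all $j$.

(H2) The strong mixing coefficients of the process satisfy $\alpha(j)\le Aj^{-a}$ for all $j\ge1$.

(H3) Each $f^x$ is of class $C^2$. For $l=1,2$ and $y\in\mathbb R$, the map $x\mapsto\partial_y^lf^x(y)$ has $\|\cdot\|_s$-norm at most $B$.

(H4) For all $x\in\mathfrak F$ and $y\in S$, $\ f^x(\theta(x))-f^x(y)\ge c_0(y-\theta(x))^2$.

(H5) There is $C_3>0$ such that $\lambda_j-\lambda_{j+1}\ge C_3j^{-\nu-1}$ for all $j$.

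Throughout, $n$ is large enough, and

$$\tau=\min(2a,1)/8,\qquad 0<\varepsilon\le\tau/50,\qquad \rho_{n,q}^2=(\log n)^{-s\nu}\min(1,q/\log n).$$

In particular $\rho_{n,1}=r_n$. The constants $c,C>0$ may change from line to line. They, and the threshold on $n$, depend only on $s$, $\varepsilon$, $K$ and the constants in the assumptions.

### 3.2 *Comments on the assumptions*

Brownian motion in $L^2[0,1]$ satisfies (H1) and (H5) with $\nu=2$. Assumption (H5) is the usual spacing condition of functional principal component analysis (see Hall and Horowitz [15]), and it is used only for the empirical versions. Only the marginal law of the covariate has to be Gaussian. In (H2) any $a>0$ is allowed, and nothing further is assumed on the joint laws of the observations. Assumption (H3) with $s=2$ is a Fréchet counterpart of the second-order conditions of local linear theory. Assumption (H4) says that the peak is not flat.

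We can now state the results. Let $\mathcal P$ be the class of stationary processes with $X_1\sim\mu$ that satisfy (H2)-(H4).

***Theorem* 1** — *Assume (H1) and $s>1$.*

*(i) We have*
$$\sup_{\mathcal P}\ \mathbb E\big|\widehat\theta(X_{n+1})-\theta(X_{n+1})\big|^2\le C(\log n)^{-s\nu-1}.$$
*Under (H5), the same bound holds for the empirical version.*

*(ii) There is $B_0(s)$ such that, if $B\ge B_0(s)$ and $c_0\le1/12$, then*
$$\inf_{\widetilde\theta}\ \sup_{\mathcal P}\ \mathbb E\big|\widetilde\theta(X_{n+1})-\theta(X_{n+1})\big|^2\ge c(\log n)^{-s\nu-1}.$$
*The infimum is over all estimators, including those that use $\mu$ and $s$.*

For $1\le q\le\infty$, let $\mathfrak E=\mathbb R^q$, with $\mathfrak E=\ell^2$ if $q=\infty$. Let $\mathcal P_q$ be the class of stationary processes $(X_i,Z_i)$ in $\mathfrak F\times\mathfrak E$ with $X_1\sim\mu$ that satisfy (H2), $\|m\|_s\le B$ and $\mathbb E[|Z_1-m(X_1)|^2\mid X_1]\le B^2$.

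***Theorem* 2** — *Assume (H1) and $s>1$. Uniformly in $1\le q\le\infty$,*

$$c\,\rho_{n,q}^2\le\inf_{\widetilde m}\ \sup_{\mathcal P_q}\ \mathbb E\big|\widetilde m(X_{n+1})-m(X_{n+1})\big|^2\le C\rho_{n,q}^2.$$

*The upper bound is attained by projecting (2) onto the ball of radius $B$, and also by its empirical version under (H5). The lower bound remains true for noiseless responses at any $n$ curves chosen in advance, the error being measured at an independent curve with law $\mu$.*

The next bound is a standard small ball argument, in the spirit of [9, 20]. We include it for comparison.

***Proposition* 3** — *Under the conditions of Theorem 1(ii), for every fixed $x\in\mathfrak F$,*
$$\inf_{\widetilde\theta}\ \sup_{\mathcal P}\ \mathbb E|\widetilde\theta(x)-\theta(x)|^2\ge c(\log n)^{-s(\nu-1)}.$$

So the minimax forecasting error is smaller than the minimax error at any fixed curve, by a factor of order at least $(\log n)^{(s+1)/2}$. Worst-case bounds at a fixed curve therefore cannot give the forecasting rate.

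Notice also the form of the exponent. It tends to $(\nu+1)/2$ as $s\downarrow1$, so one might expect $s(\nu+1)/2$ in general. This is false: each order of smoothness contributes $\nu/2$, but the additional $1/2$ is gained only once. It is lost when $q\ge\log n$.

These statements concern orders of magnitude. We do not optimize the constants or derive a limit law.

### 3.3 *Proofs of the results*

Let $\Pi$ be the orthogonal projection in $L^2(\mu;\mathfrak E)$ onto the functions $\sum_{\gamma\in\Gamma}c_\gamma H_\gamma$, $c_\gamma\in\mathfrak E$. Put

$$w^*=\max_{j\le J}w_j,\qquad \kappa=\sum_{j\le J}\lambda_jw_j,\qquad \kappa^*=\max_{j\le J}\lambda_jw_j.$$

The proofs rest on the following lemmas, in which (H1) is in force.

*Lemma* 4 — We have $\operatorname{card}\Gamma\le e^{8L}$, $w^*\le1+2\sqrt L$, $\kappa\le CL^{1-\nu}$ and $\kappa^*\le CL^{-\nu}$. Moreover, $\gamma_j\le2L^3e^{\sqrt L}$ for all $\gamma\in\Gamma$ and $j\le J$.

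*Lemma* 5 — If $F:\mathfrak F\to\mathfrak E$ and $\dim\mathfrak E=q\le\infty$, then
$$\mathbb E|F(X_1)-\Pi F(X_1)|^2\le C\|F\|_s^2\,\rho_{n,q}^2.$$

*Lemma* 6 — Let $(X_i,Z_i)$ be stationary, with $X_1\sim\mu$, and satisfy (H2). Suppose that $\mathbb E[|Z_1|^2\mid X_1]\le\Lambda^2$, where $\Lambda\le Ce^{3L}$. Then
$$\mathbb E\min\big(1,|\widehat m(X_{n+1})-\Pi m(X_{n+1})|^2\big)\le Cn^{-c}.$$
Under (H5), this also holds for the empirical version.

*Lemma* 7 — Let $p\ge1$ and $1\le q\le d$ be integers. Let $G:\mathbb R^d\to\mathbb R^q$ have independent centred Gaussian coordinates, each with covariance $\exp(-|x-y|^2/2)$. There are a constant $C_p$, depending only on $p$, and a random smooth map $F$, determined by $G$, such that

$$\max_{0\le l\le p}\ \sup_{x\in\mathbb R^d}\|D^lF(x)\|\le C_p\quad\text{a.s.},\qquad\sup_{x\in\mathbb R^d}\mathbb P\big(F(x)\ne d^{-1/2}G(x)\big)\le2e^{-d}.$$

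*Lemma* 8 — Let $1\le q\le\infty$ and $B'>0$. There is a random map $g:\mathfrak F\to\mathfrak E$, with $\|g\|_s\le B'$ a.s., that has the following property. Let $(X_i,\epsilon_i)_{i\le n}$ have any joint law, let $X^*\sim\mu$ be independent of them, and draw $g$ independently of all these variables. Then every estimator $\widetilde g$ based on $(X_i,g(X_i)+\epsilon_i)_{i\le n}$ satisfies
$$\mathbb P\big(|\widetilde g(X^*)-g(X^*)|\ge c\rho_{n,q}\big)\ge1/3,$$
where $c$ also depends on $B'$.

We shall use two elementary facts. First, if $\zeta$ is Gaussian in $\mathbb R^q$ with any mean and covariance $vI$, then

$$\mathbb P(|\zeta|^2\le vq/50)\le e^{q/50}\,\mathbb E e^{-|\zeta|^2/v}\le(e^{1/50}/\sqrt3)^q\le0.6^q.\tag{3}$$

Second, write $s=k+\eta$ as in Section 3.1. Suppose that the derivatives of $F$ of orders $0,\dots,k+1$ are bounded by $M$, and that $T$ is an affine map with Lipschitz constant at most $1/h$, where $h\le1$. Then

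$$\|h^sF\circ T\|_s\le2M.\tag{4}$$

Indeed, the derivative of order $l\le k$ is bounded by $Mh^{s-l}$. An increment of the $k$th derivative over a distance $u$ is at most $M\min(2h^\eta,h^{\eta-1}u)\le2Mu^\eta$.

PROOF OF THEOREM 1 : (i) Since $\widehat f^x(\widehat\theta(x))\ge\widehat f^x(\theta(x))$, assumption (H4) gives

$$c_0|\widehat\theta(x)-\theta(x)|^2\le(f^x-\widehat f^x)(\theta(x))-(f^x-\widehat f^x)(\widehat\theta(x))\le|\widehat\theta(x)-\theta(x)|\sup_S|\partial_y(\widehat f^x-f^x)|.$$

Take for $\mathfrak E$ the Sobolev space $W^{1,2}(S)$, which embeds continuously in $C(S)$, and let $Z_i=K_b'(\cdot-Y_i)$. Then $|Z_i|\le Cb^{-3}=Ce^{3L}$, $\widehat m(x)=\partial_y\widehat f^x$ and $m(x)=K_b*\partial_yf^x$. By (H3), $\sup_S|m(x)-\partial_yf^x|\le Bb$. As $S$ is bounded, it follows that

$$|\widehat\theta(x)-\theta(x)|^2\le C\min(1,|\widehat m(x)-\Pi m(x)|^2)+C|\Pi m(x)-m(x)|^2+Cb^2.\tag{5}$$

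We evaluate (5) at $X_{n+1}$ and take expectations. The first term is $O(n^{-c})$ by Lemma 6, and $b=n^{-\varepsilon}$. For the second term, write $f_{l,y}(x)=\partial_y^lf^x(y)$. Minkowski's inequality, (H3) and Lemma 5 with $q=1$ give

$$\mathbb E|\Pi m(X_1)-m(X_1)|^2=\sum_{l=1}^2\int_S\Big\|\int K_b(u)(I-\Pi)f_{l,y-u}\,du\Big\|_{L^2(\mu)}^2dy\le Cr_n^2.$$

(ii) Take i.i.d. observations $Y_i=g(X_i)+\epsilon_i$, where $\|g\|_s\le1$ and $\epsilon_i$ is standard normal and independent of $X_i$. If $f_0$ is the standard normal density, then $f^x(y)=f_0(y-g(x))$ and $\theta=g$. By the chain rule, (H3) holds with a constant $B_0(s)$. Since $f_0(0)-f_0(u)\ge u^2/12$ for $|u|\le2$, (H4) holds too. These processes therefore belong to $\mathcal P$.

We apply Lemma 8 with $q=1$, $B'=1$ and $X^*=X_{n+1}$. The result follows because the maximal risk is at least the risk averaged over $g$. □

PROOF OF THEOREM 2 : The projection onto the ball of radius $B$ does not increase the error and bounds it by $2B$. The upper bound then follows from Lemmas 5 and 6. The lower bounds follow from Lemma 8 with $B'=B$ and $\epsilon_i=0$. □

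PROOF OF PROPOSITION 3 : Here and below, $\varphi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. The derivatives of $u\mapsto\varphi(|u|^2)$ on a Hilbert space have bounds that do not depend on the dimension.

Let $d=\lceil3\log n\rceil$ and $h^2=d\lambda_d/450$. If $|X_1-x|\le3h$, then $\sum_{j\le d}(\xi_j(X_1)-\xi_j(x))^2\le d/50$. By (3), this has probability at most $0.6^d=o(1/n)$.

In the model of the proof of Theorem 1(ii), compare $g=0$ with $g=ch^s\varphi(|\cdot-x|^2/h^2)$. The latter is admissible for small $c$, by (4). The two samples coincide with probability tending to one, while the two modes at $x$ differ by $ch^s$. Since $h^2$ is of order $(\log n)^{1-\nu}$, the result follows. □

## 4. Appendix

PROOF OF LEMMA 4 : The function $\psi$ is increasing, and $(1-e^{-w_j})^{-1}=1+1/\psi(j/L)$. Hence

$$\operatorname{card}\Gamma\le\sum_{\gamma\in\mathbb N^J}e^{L-|\gamma|_w}\le\exp\Big(L+L\int_0^\infty\log\big(1+1/\psi(u)\big)du\Big).$$

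The integrand is at most $u^{-1/2}+\log(1+u^{-2})$ on $(0,1]$, and at most $eu^{-2}$ on $[1,\infty)$. So the integral is at most $2+\log2+\pi/2+e<7$.

Next, $w^*\le\log(1+J^2)\le1+2\sqrt L$, and $\gamma_j\le L/w_1\le2L/\psi(1/L)=2L^3e^{\sqrt L}$. Finally,

$$u^{-\nu}\log(1+\psi(u))\le C\min(1,u^{-(1+\nu)/2})\qquad(u>0).$$

Thus $\lambda_jw_j\le CL^{-\nu}\min(1,(j/L)^{-(1+\nu)/2})$, which gives the bounds on $\kappa^*$ and $\kappa$. □

PROOF OF LEMMA 5 : Let $P_J$ be the projection onto $e_1,\dots,e_J$, and put $F^J(x)=\mathbb EF(P_Jx+(I-P_J)X_1)$. Then $\|F^J\|_s\le\|F\|_s$ and $\Pi F^J=\Pi F$. Since $F$ is Lipschitz,

$$\mathbb E|F(X_1)-F^J(X_1)|^2\le2\|F\|_s^2\sum_{j>J}\lambda_j\le C\|F\|_s^2J^{1-\nu},$$

and $J^{1-\nu}=o(r_n^2)$. We may therefore work on the span of $e_1,\dots,e_J$, with $X=P_JX_1$.

For a Hilbert-valued map $F$ on this space, let $F_\gamma=\mathbb E[F(X)H_\gamma(X)]$ and $R_T(F)=\sum_{|\gamma|_w>T}|F_\gamma|^2$. We have to bound $R_L(F)$.

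Write $\partial_j$ for the derivative along $e_j$, and $1_j$ for the $j$th unit multi-index. If $F$ is $C^1$ with bounded derivative, Gaussian integration by parts gives $\gamma_j|F_\gamma|^2=\lambda_j|(\partial_jF)_{\gamma-1_j}|^2$ for $\gamma_j\ge1$. Consequently

$$T\,R_T(F)\le\sum_{|\gamma|_w>T}\ \sum_{j\le J}\gamma_jw_j|F_\gamma|^2\le\sum_{j\le J}\lambda_jw_j\,R_{T-w^*}(\partial_jF).\tag{6}$$

*Claim* : If $t=k+\eta>0$ and $T\ge L/2+kw^*$, then every Hilbert-valued $F$ satisfies

$$R_T(F)\le(4\kappa/L)^t\|F\|_t^2.\tag{7}$$

Suppose first that $k=0$. Let $X'$ be a copy of $X$ such that the pairs $(\xi_j(X),\xi_j(X'))$ are independent Gaussian vectors with correlations $e^{-w_j/T}$. Mehler's formula gives

$$\mathbb E|F(X)-F(X')|^2=2\sum_\gamma(1-e^{-|\gamma|_w/T})|F_\gamma|^2\ge R_T(F).$$

By Jensen's inequality, the left side is at most $\|F\|_t^2(\mathbb E|X-X'|^2)^t\le\|F\|_t^2(2\kappa/T)^t$. This proves (7) for $k=0$. The general case follows by induction on $k$ from (6), because $\|\partial_jF\|_{t-1}\le\|F\|_t$ and $\kappa/T\le4\kappa/L$.

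By Lemma 4, $L\ge L/2+\lceil s\rceil w^*$ for large $n$. So (7) gives $R_L(F)\le CL^{-s\nu}\|F\|_s^2$ for every $q$.

When $q$ is finite, one derivative can be treated more economically. Let $F_1,\dots,F_q$ be the coordinates of $F$. Each gradient $\nabla F_i$ is a Hilbert-valued map with $\|\nabla F_i\|_{s-1}\le\|F\|_s$. By (6), and (7) with $t=s-1$,

$$R_L(F)\le\frac{\kappa^*}L\sum_{i=1}^qR_{L-w^*}(\nabla F_i)\le\frac{q\kappa^*}L\Big(\frac{4\kappa}L\Big)^{s-1}\|F\|_s^2\le C\,\frac qL\,L^{-s\nu}\|F\|_s^2.$$

Taking the smaller of the two bounds proves the lemma. □

PROOF OF LEMMA 6 : We use the inequality of Dehling and Philipp [10]. If $U,V$ are bounded Hilbert-valued variables whose $\sigma$-fields have strong mixing coefficient $\alpha$, then
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty,$$
with an absolute constant $C$.

Let $U_i$ be a fixed Hilbert-valued function of $(X_i,Z_i)$, with $\mathbb E|U_1|^2\le M^2$. Replacing $U_i$ by $U_i1_{\{|U_i|\le Mn^\tau\}}$ changes the centred sample mean by at most $2Mn^{-\tau}$ in $L^1$. The mean of the truncated variables has variance at most

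$$CM^2n^{2\tau-1}\Big(1+\sum_{j\le n}\alpha(j)\Big)\le CM^2n^{-2\tau},$$

because $4\tau=\min(a,1/2)$. Thus

$$\mathbb E\Big|\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big|\le CMn^{-\tau}.\tag{8}$$

Put $V=\sum_{\gamma\in\Gamma}|n^{-1}\sum_iZ_iH_\gamma(X_i)-\mathbb E[Z_1H_\gamma(X_1)]|$. Then $|\widehat m(x)-\Pi m(x)|\le V|\Phi(x)|$. By (8) and Lemma 4, $\mathbb EV\le Ce^{11L}n^{-\tau}$ and $\mathbb E|\Phi(X_{n+1})|\le e^{4L}$.

For any nonnegative variables $V,V'$, dependent or not,

$$\mathbb E\min(1,(VV')^2)\le\mathbb E\sqrt{VV'}\le(\mathbb EV\,\mathbb EV')^{1/2}.\tag{9}$$

This gives the bound $C(e^{15L}n^{-\tau})^{1/2}\le Cn^{-c}$, and proves the first assertion.

Now assume (H5). We apply (8) to $X_i\otimes X_i$ in the Hilbert–Schmidt norm, and use that $|X_1|$ has moments of all orders. It follows that the event

$$\Omega_n=\Big\{\|\widehat\Sigma-\Sigma\|\le n^{-\tau/2},\ \max_{i\le n+1}|X_i|\le n^{\tau/8}\Big\}$$

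has probability at least $1-Cn^{-\tau/2}$. By Bosq [7, Lemmas 4.2 and 4.3], $|\widehat\lambda_j-\lambda_j|\le\|\widehat\Sigma-\Sigma\|$. For a suitable choice of sign, $|\widehat e_j-e_j|$ is at most $2\sqrt2\|\widehat\Sigma-\Sigma\|$ divided by the distance from $\lambda_j$ to the other eigenvalues.

Let $\Delta_j(x)$ be the difference between the empirical and the true $j$th score of $x$. Since $J=n^{o(1)}$, on $\Omega_n$ we have

$$\sum_{j\le J}|\Delta_j(X_i)|\le n^{-3\tau/8+o(1)}\qquad(i\le n+1).$$

The set $\Gamma$ is stable under lowering a coordinate. So, as a function of the scores, $\Phi$ satisfies $\partial\Phi/\partial\xi_j=N_j\Phi$, where $N_j$ is a weighted shift matrix. Its norm is at most $\max_\Gamma\sqrt{\gamma_j}=n^{o(1)}$, by Lemma 4. The empirical feature vector is therefore $\widehat\Phi(x)=\exp(\sum_j\Delta_j(x)N_j)\Phi(x)$. On $\Omega_n$ this gives

$$|\widehat\Phi(X_i)-\Phi(X_i)|\le n^{-\tau/4}|\Phi(X_i)|\qquad(i\le n+1).$$

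Hence, on $\Omega_n$, the two versions of $\widehat m(X_{n+1})$ differ by at most

$$3n^{-\tau/4}\Big(\frac1n\sum_{i=1}^n|Z_i||\Phi(X_i)|\Big)|\Phi(X_{n+1})|.$$

By (9), this contributes at most $C(n^{-\tau/4}e^{11L})^{1/2}$. That is $O(n^{-c})$, since $11\varepsilon<\tau/4$. □

PROOF OF LEMMA 7 : In this proof, constants depend only on $p$. We use the smooth version of $G$ whose coordinates are independent copies of $e^{-|x|^2/2}\sum_\beta\zeta_\beta x^\beta/\sqrt{\beta!}$, with i.i.d. standard normal $\zeta_\beta$.

For unit vectors $u\in\mathbb R^q$, $v\in\mathbb R^d$ and $0\le l\le p$, put $G(x;u,v,l)=\langle u,\partial_v^lG(x)\rangle$. Define

$$W(z)=\sup\{G(x;u,v,l):|x-z|\le1,\ |u|=|v|=1,\ 0\le l\le p\}.$$

By polarization, $\|D^lG(x)\|\le CW(z)$ whenever $|x-z|\le1$ and $l\le p$.

*Step 1 : Local estimates.* The spectral measure of the first coordinate $G_1$ is the law of $\omega\sim\mathcal N(0,I_d)$. So, for $l\le p+1$,

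$$\operatorname{var}\big(D^lG_1(x)[v_1,\dots,v_l]\big)=\mathbb E\prod_{i=1}^l\langle\omega,v_i\rangle^2\le C\prod_{i=1}^l|v_i|^2.$$

Hence $(x,u,v)\mapsto G(x;u,v,l)$ is $C$-Lipschitz into $L^2(\mathbb P)$. Since $q\le d$, the index set of $W(z)$ can be covered by $(C/\delta)^{3d}$ balls of radius $\delta\le1$ in the $L^2(\mathbb P)$ metric. Dudley's entropy bound [4, Theorem 1.3.3] gives

$$\mathbb EW(z)\le C\sqrt d.\tag{10}$$

Differentiating $\exp(-|x-y|^2/2)$ along $v$ and $v'$ multiplies it by a polynomial in $\langle x-y,v\rangle$, $\langle x-y,v'\rangle$ and $\langle v,v'\rangle$. The coefficients of this polynomial do not depend on $d$. Thus

$$\big|\operatorname{cov}\big(G(x;u,v,l),G(y;u',v',l')\big)\big|\le Ce^{-|x-y|^2/4}.\tag{11}$$

*Step 2 : A hierarchy of exceptional sets.* Fix a maximal $1$-separated subset $\mathcal Z$ of $\mathbb R^d$. The closed unit balls centred on $\mathcal Z$ cover $\mathbb R^d$, and a ball of radius $R$ contains at most $(2R+1)^d$ points of $\mathcal Z$. Let $R_i=10\cdot100^i$. For a constant $t$ to be chosen, define

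$$A_0=\{z\in\mathcal Z:W(z)>t\sqrt d\},$$
$$A_{i+1}=\{z\in A_i:\ R_i<|z-z'|\le10R_i\ \text{ for some }z'\in A_i\}.$$

*Claim* : There is $t=t(p)$ such that, for all $x\in\mathbb R^d$ and $i\ge0$,

$$\mathbb P\big(\operatorname{dist}(x,A_i)\le4R_i\big)\le e^{-2^id}.\tag{12}$$

To prove this, call $\{z\}$ a $0$-tree rooted at $z\in\mathcal Z$. An $(i+1)$-tree rooted at $z$ is the union of an $i$-tree rooted at $z$ and an $i$-tree rooted at some $z'\in\mathcal Z$ with $R_i<|z-z'|\le10R_i$. By induction, if $z\in A_i$, then some $i$-tree rooted at $z$ is contained in $A_0$.

An $i$-tree lies within distance $10\sum_{j<i}R_j\le R_i/9$ of its root. So the unit balls around the two halves of an $(i+1)$-tree are at distance at least $7R_i/9-2\ge R_i/2$ from each other. In particular, an $i$-tree has exactly $2^i$ points.

The number $M_i$ of $i$-trees with a given root is bounded through the recursion $M_0=1$, $M_{i+1}\le(21R_i)^dM_i^2$. Hence

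$$\log M_i\le2^id\sum_{j\ge0}2^{-j-1}\log(21R_j)\le C2^id.\tag{13}$$

For a fixed $i$-tree $\mathcal T$, the sum $\sum_{z\in\mathcal T}W(z)$ is the supremum of the centred Gaussian process $\sum_{z\in\mathcal T}G(x_z;u_z,v_z,l_z)$, where $|x_z-z|\le1$. Let $\sigma_i^2$ be the largest variance of such a process over all $i$-trees. By (11),

$$\sigma_0^2\le C,\qquad\sigma_{i+1}^2\le2\sigma_i^2+C4^ie^{-R_i^2/16},$$

and so $\sigma_i^2\le C2^i$.

The Borell–TIS inequality [4, Theorem 2.1.1] states that the supremum of a bounded centred Gaussian process with variances at most $\sigma^2$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2\sigma^2)}$. With (10), it gives for $t>C$

$$\mathbb P(\mathcal T\subset A_0)\le\mathbb P\Big(\sum_{z\in\mathcal T}W(z)>2^it\sqrt d\Big)\le\exp\big(-(t-C)^22^id/C\big).$$

At most $(8R_i+1)^d\le e^{C2^id}$ roots lie within distance $4R_i$ of $x$. A union bound over these roots and their trees, using (13), proves (12) when $t$ is large enough.

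*Step 3 : The cutoff.* By (12) and the Borel–Cantelli lemma, almost surely

$$\operatorname{dist}(0,A_i)>4R_i\quad\text{for all large }i.\tag{14}$$

In particular $\bigcap_iA_i=\emptyset$, so each point of $A_0$ belongs to some $A_i\setminus A_{i+1}$.

Using a fixed enumeration of $\mathcal Z$, select greedily a maximal subset $Q_i$ of $A_i\setminus A_{i+1}$ whose points are at mutual distances greater than $R_i$. By the definition of $A_{i+1}$, these distances are in fact greater than $10R_i$. Put

$$\chi_i(x)=1-\sum_{z\in Q_i}\varphi\big(|x-z|^2/R_i^2\big),\qquad\chi=\prod_{i\ge0}\chi_i.$$

For a given $i$, the terms of the sum are supported in disjoint balls of radius $3R_i$. Therefore

$$0\le\chi_i\le1,\qquad\|D^l\chi_i\|\le(C/R_i)^l\quad(1\le l\le p).$$

By (14), only finitely many factors differ from $1$ on each bounded set, so $\chi$ is smooth. Leibniz's rule distributes $l$ differentiations among the factors, and gives

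$$\|D^l\chi\|\le\Big(\sum_{i\ge0}C/R_i\Big)^l\le C\qquad(1\le l\le p).\tag{15}$$

Each $z'\in A_i\setminus A_{i+1}$ is within distance $R_i$ of some $z\in Q_i$, and $\chi_i$ vanishes on the ball $B(z,2R_i)$. Thus $\chi$ vanishes on $B(z',2)$ for every $z'\in A_0$.

*Step 4 : Conclusion.* Set $F=d^{-1/2}\chi G$. Given $x$, choose $z\in\mathcal Z$ with $|x-z|\le1$. If $z\in A_0$, then $F$ vanishes near $x$. Otherwise $\|D^lG(x)\|\le Ct\sqrt d$ for $l\le p$, and (15) gives $\|D^lF(x)\|\le C_p$. Finally, by (12),

$$\mathbb P(\chi(x)\ne1)\le\sum_{i\ge0}e^{-2^id}\le2e^{-d}.\qquad\Box$$

PROOF OF LEMMA 8 : Let $d=\lceil3\log n\rceil$, $q'=\min(q,d)$ and $\xi(x)=(\xi_1(x),\dots,\xi_d(x))$. Take $G$ and $F$ from Lemma 7, with $p=\lceil s\rceil$ and with values in $\mathbb R^{q'}\subset\mathfrak E$. Define

$$g=\frac{B'}{2C_p}\,\lambda_d^{s/2}\,F\circ\xi,\qquad g^\circ=\frac{B'}{2C_p}\,\lambda_d^{s/2}d^{-1/2}\,G\circ\xi.$$

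The linear map $\xi$ has norm $\lambda_d^{-1/2}$, so $\|g\|_s\le B'$ by (4). By Lemma 7, $g$ and $g^\circ$ agree at all of $X_1,\dots,X_n,X^*$, except on an event of probability at most $2(n+1)e^{-d}=o(1)$. It is therefore enough to bound the error when $g^\circ$ generates the data and is the target.

Fix the design points, and let $v(x)$ be the conditional variance of $G_1(x)$ given the variables $G_1(\xi(X_i))$, $i\le n$. Let $\zeta_1,\dots,\zeta_{n'}$, with $n'\le n$, be an orthonormal basis of their linear span. With $u_i(x)=\mathbb E[G_1(x)\zeta_i]$, we have

$$1-v(x)=\sum_{i\le n'}u_i(x)^2.$$

Let $\pi$ be the standard Gaussian measure on $\mathbb R^d$, and let $\|\cdot\|$ denote the norm of $L^2(\pi)$. Applying the Cauchy–Schwarz inequality twice, we get

$$\|u_i\|^2=\mathbb E\Big[\zeta_i\int u_iG_1\,d\pi\Big]\le\Big(\iint u_i(x)u_i(y)e^{-|x-y|^2/2}\,d\pi\,d\pi\Big)^{1/2}\le\|u_i\|\Big(\iint e^{-|x-y|^2}d\pi\,d\pi\Big)^{1/4}.$$

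The last double integral equals $5^{-d/2}$, so $\|u_i\|^2\le5^{-d/4}$. Since $\xi(X^*)$ has law $\pi$ and is independent of the design, Markov's inequality gives

$$\mathbb P\big(v(\xi(X^*))<1/2\big)\le2n\,5^{-d/4}=o(1).$$

Now condition on the design, the errors, $X^*$ and the values $G(\xi(X_i))$, $i\le n$. The estimate is then fixed, while $G(\xi(X^*))$ is Gaussian with covariance $v(\xi(X^*))I_{q'}$. We may suppose that the estimate lies in $\mathbb R^{q'}$, since projecting it there does not increase the error. By (3), with overall probability at least $0.4-o(1)$, the error is at least

$$\frac{B'}{2C_p}\,\lambda_d^{s/2}\,d^{-1/2}\,\frac{\sqrt{q'}}{10}\ge c\rho_{n,q}.$$

This completes the proof. □
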